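# Non-injective changes of parameter, mixtures and Markov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouleau and Chorro attach to a regular statistical model and a prior an error structure whose squared field operator is the inverse of the Fisher matrix $J$. For a non-injective function $\psi$ of the parameter, they compare the image structure with the Fisher information of the mixture model indexed by $\psi(\theta)$, and find an inequality on an example. We ask for which $\psi$ this inequality follows from the error structure alone. We prove that it holds for every model with Fisher matrix $J$ if and only if $\psi$ maps the diffusion of the error structure to a Markov process. For smooth data we also study the largest information that the mixture can carry. It equals the squared Hellinger–Kantorovich speed of the conditional priors once $J$ is scaled up enough, and it has a closed form, with a threshold, when $\psi$ is two-to-one. For a scalar parameter with the Jeffreys prior, the admissible $\psi$ are the foldings of the Fisher arc length into equal parts.

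**Mathematical subject classification (2020):** 31C25, 62B10, 62B11, 60J35, 49Q22.

**Keywords:** Error structure, Fisher information, mixture, Markov function, Hellinger–Kantorovich metric, Jeffreys prior.

## 1. Introduction

### 1.1. Two accuracies for one quantity

Suppose that a device measures a signed amplitude $\theta$ and that only the intensity $\theta^2$ is of interest. More generally, let $(P_\theta)_{\theta\in\Theta}$ be a regular model with Fisher matrix $J$, let $\rho$ be a prior, and let $a=\psi(\theta)$ be the quantity of interest. Bouleau and Chorro ([2], §4) describe its accuracy in two ways.

The first comes from error calculus. One puts on $\Theta$ the operator $\Gamma[F]=F'J^{-1}F'^t$ and takes its image by $\psi$. The error on $a$, written $\Gamma^V_\psi[Id]$ in [2], is
$$\bar\gamma(a)=\mathbb E_\rho[\gamma\mid\psi=a],\qquad \gamma=\psi'J^{-1}\psi'^t .$$

The second is statistical. If $\rho_a$ is the conditional prior given $\psi=a$, the observation follows the mixture
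$$Q_a=\int P_\theta\,\rho_a(d\theta).$$
We denote the Fisher matrix of this model, when it exists, by $J^\psi(a)$.

For a regular injective $\psi$ one has $J^\psi=\bar\gamma^{-1}$. For $P_\theta=\mathcal N(\theta,1)$, $\psi(\theta)=\theta^2$ and $\rho$ uniform on $]-1,1[$, it is shown in [2] that
$$J^\psi(a)\le\bar\gamma(a)^{-1},\tag{1}$$
with strict inequality. This is formula (11) of that paper, whose authors report that they know no counterexample.

A change of prior provides one. Take $\rho(d\theta)\propto e^{2\theta}d\theta$ in the same example, so that still $\bar\gamma(1/4)=1$. Under $Q_a$ the observation has mean $\sqrt a\tanh(2\sqrt a)$ and variance $1+a\cosh^{-2}(2\sqrt a)$. The Cramér–Rao inequality gives
$$J^\psi(1/4)\ \ge\ \frac{(\tanh 1+\cosh^{-2}1)^2}{1+\frac14\cosh^{-2}1}\ >\ 1.26 .$$

### 1.2. What the error structure decides

The right side of (1) depends only on $\psi$ and on the error structure, that is, on $(J,\rho)$. The left side depends on the model, and many models share the same $J$. This suggests the following question.

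*For which $\psi$ does (1) hold in every model that produces the given error structure, and by how much can it fail for the others?*

Theorem 3.1.1 answers the first part for $\psi$ of class $C^1$, with no smoothness assumption on the prior. The condition is that $\psi$ be a Markov function of the diffusion of the error structure. Theorems 4.2.1 and 4.3.1 give exact values for the supremum of $J^\psi(a)$ over all these models. Section 5 treats the Jeffreys prior.

The closest earlier results concern a single model. The average $\bar\gamma$ is a bound of Miller–Chang type ([11], [5]). Upper bounds for $J^\psi$ come from the hybrid Cramér–Rao inequality [17], whose tightness in a given model is studied in [14]. They also come from the Hellinger–Kantorovich contraction of Luise and Savaré [10] and of Baudoin and Eldredge ([1], Theorem 3.7). The upper bound in Theorem 4.2.1 is the infinitesimal form of that contraction, and we do not claim it as new. Our contribution is in the converse direction: the necessity of the Markov property, and the exact suprema for a prescribed $J$.

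## 2. The error structure and its models

### 2.1. Regular models with a given information

Let $\Theta\subset\mathbb R^d$ be open and let $J$ be a continuous field of positive definite matrices on $\Theta$. We measure vectors by $|w|^2=w^tJw$ and covectors by $|\omega|^2=\omega J^{-1}\omega^t$, with scalar products $\langle\cdot,\cdot\rangle$. We write $dF=F'$ and $\omega^{\otimes2}=\omega^t\omega$. Euclidean norms are written $\|\cdot\|$.

As in [2] and [7], a model is *regular* if it is identifiable, has positive densities $f(x,\theta)$ with respect to some $\mu$ which are continuous in $\theta$, and $\theta\mapsto g_\theta=\sqrt{f(\cdot,\theta)}$ is $C^1$ into $L^2(\mu)$. We denote by $\mathcal M(J)$ the class of regular models with Fisher matrix $J$.

Let $T$ be a bounded real statistic, with mean $m(\theta)=P_\theta T$ and standard deviation $\sigma(\theta)$. Then $m$ is $C^1$ and $dm=2\int (T-m)\,g\,dg\,d\mu$. Hence the Cramér–Rao inequality
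$$|dm|\le\sigma .\tag{2}$$

We use Nash's theorem in the following form ([12], [6] §2.4.9): for every continuous positive definite field $J_1$ on $\Theta$, there is an injective $C^1$ map $u$ from $\Theta$ into some $\mathbb R^p$ with $u'^tu'=J_1$.

**Lemma 2.1.1.** *Let a model be regular except possibly for identifiability, with Fisher matrix $J_0$ such that $J-J_0$ is positive definite everywhere. Then one can adjoin an independent observation $\mathcal N(u(\theta),I_p)$ so that the product model belongs to $\mathcal M(J)$.*

**Proof:** Apply Nash's theorem to $J-J_0$. The Gaussian model is regular with information $u'^tu'$, and informations of independent observations add. $\Box$

### 2.2. The image structure

**Hypothesis (H):** The prior is $\rho=q\,d\theta$, and $1/q$ is locally integrable on an open set $\Theta_0$ with $\rho(\Theta_0)=1$.

This covers all positive continuous densities. For $d=1$ it is Hamza's closability condition.

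Let $\mathcal C$ be the space of bounded $C^1$ functions $F$ with $|dF|$ bounded. By (H) and the Cauchy–Schwarz inequality, convergence in $L^2(\rho)$ implies convergence in $L^1_{loc}(\Theta_0)$. So the form
$$\mathcal E[F]=\frac12\int|dF|^2d\rho$$
is closable on $\mathcal C$, and the domain $\mathbb D$ of its closure lies in $W^{1,1}_{loc}(\Theta_0)$. We obtain an error structure with $\Gamma[F]=|dF|^2$. Under the assumptions of [2], Proposition 2.2.2 a), one has $\mathcal C=Lip^1(\Theta)$ and this is the structure $S^V$ of that paper. In general we prefer the core $\mathcal C$, which does not depend on the parameterization.

Let $A$ be the generator of $\mathcal E$ ([3], Ch. I). Let $(V_t)$ be the stationary reversible Markov process with marginal $\rho$ and semigroup $e^{tA}$. Only its finite-dimensional laws will be used.

From now on, $\psi:\Theta\to\mathbb R^k$, with $1\le k\le d$, is of class $C^1$, has its components in $\mathbb D$, and has rank $k$ at $\rho$-almost every point. We put
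$$\Pi=\mathbb E_\rho[\,\cdot\mid\psi].$$
The image structure is given by $\mathbb D_\psi=\{f:f\circ\psi\in\mathbb D\}$ and $\Gamma_\psi[f]\circ\psi=\Pi\,\Gamma[f\circ\psi]$. This is the larger of the two domains in [2], Definition 3.1.2.

**Lemma 2.2.1.** *If $f\in\mathbb D_\psi$, there are Borel functions $c_i$ such that $d(f\circ\psi)=\sum_i c_i(\psi)\,d\psi_i$ $\rho$-a.e.*

**Proof:** Let $\Theta_1$ be the subset of $\Theta_0$ where $\psi$ has rank $k$. It is open and of full measure, and on it $\rho$ is equivalent to Lebesgue measure. Near each of its points, complete $\psi$ to a $C^1$ chart $(a,z)$ with values in a box. Such charts preserve $W^{1,1}_{loc}$, and in them $f\circ\psi$ does not depend on $z$. Hence $f\in W^{1,1}_{loc}(\psi(\Theta_1))$, and we may take $c_i=\partial_if$. $\Box$

The model $(Q_a)$ may have no Fisher matrix, for instance at a value where the number of antecedents changes. We therefore write (1) in a form which always makes sense.

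**Definition 2.2.2.** A model in $\mathcal M(J)$ has *property (I)* if, for every bounded statistic $T$, the function $QT:a\mapsto Q_aT$ belongs to $\mathbb D_\psi$ and
$$\Gamma_\psi[QT](a)\le \operatorname{var}_{Q_a}T\qquad\psi_*\rho\text{-a.e.}$$

**Remarks A:** **i)** Where $(Q_a)$ is differentiable in quadratic mean, $(QT)'$ is the covariance of $T$ with the score. At such a point the inequalities $(QT)'\,\bar\gamma\,(QT)'^t\le\operatorname{var}_{Q_a}T$, for all $T$, say that $\bar\gamma^{1/2}J^\psi\bar\gamma^{1/2}\le I$. This is (1).

**ii)** A failure of (1) does not affect the estimation bound of [2], §4.2. That bound concerns estimators unbiased under every $P_\theta$, whereas $J^\psi$ concerns estimators unbiased under every $Q_a$. $\Box$

## 3. Change of variables: the Markov case

### 3.1. The characterization

**Theorem 3.1.1.** *The following assertions are equivalent.*

*a) Every model in $\mathcal M(J)$ has property (I).*

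*b) Every Gaussian model $\mathcal N(u(\theta),I_p)$ in $\mathcal M(J)$ has property (I).*

*c) $\Pi$ commutes with $e^{tA}$ for all $t\ge0$.*

*d) $(\psi(V_t))_{t\ge0}$ is a Markov process.*

**Proof:** a) $\Rightarrow$ b) is clear.

c) $\Leftrightarrow$ d). This argument is classical ([4], [18]). By self-adjointness, c) means that the semigroup preserves the range of $\Pi$, and this implies d). Conversely, assume d) and let $H=f\circ\psi$ be bounded. Conditioning on $\psi(V_t)$ and using reversibility,
$$\|e^{tA}H\|_{L^2}^2=\mathbb E[H(V_0)H(V_{2t})]=\|\Pi e^{tA}H\|^2_{L^2}.$$
So $e^{tA}H$ is in the range of $\Pi$.

c) $\Rightarrow$ a). Since $\Pi$ commutes with $\sqrt{-A}$, it preserves $\mathbb D$, and $\mathcal E[F,G]=\mathcal E[\Pi F,G]$ whenever $G=\Pi G$. For bounded $F,G,H\in\mathbb D$ the functional calculus gives
$$\int H\,\Gamma[F,G]\,d\rho=\mathcal E[FH,G]+\mathcal E[F,GH]-\mathcal E[FG,H].$$
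If $G$ and $H$ are functions of $\psi$, the right side is unchanged when $F$ is replaced by $\Pi F$. Take $G=\Pi F$ and let $H$ range over $C_c^\infty(\mathbb R^k)\circ\psi$. We get $\Pi\Gamma[\Pi F]=\Pi\Gamma[F,\Pi F]$, and the Cauchy–Schwarz inequality gives $\Pi\Gamma[\Pi F]\le\Pi\Gamma[F]$.

Now let $F(\theta)=P_\theta T$. By (2), $F\in\mathcal C$ and $\Gamma[F]\le\sigma^2$. Property (I) follows, because $\Pi F=(QT)\circ\psi$ and $\int\sigma^2d\rho_a\le\operatorname{var}_{Q_a}T$.

The remaining implication is proved in the next subsection.

### 3.2. From the inequality to the Markov property

Assume b). For a square integrable covector field $\omega$, write $[\omega]=(\Pi|\omega|^2)^{1/2}$. This quantity satisfies the triangle inequality almost everywhere.

*Step 1. For $F\in\mathcal C$ we have $\Pi F\in\mathbb D$ and*
$$[d\Pi F]^2\le\sup|dF|^2+\sup F^2.\tag{3}$$

Let $\ell>\sup|dF|$. By Lemma 2.1.1 there is a Gaussian model in $\mathcal M(J)$ whose first coordinate $X_1$ has law $\mathcal N(F/\ell,1)$. Let $T_n$ be $X_1$ truncated at $\pm n$, and let $H_n=(QT_n)\circ\psi$. Then $H_n\to\Pi F/\ell$ in $L^2(\rho)$, and property (I) gives
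$$[dH_n]^2\le1+\ell^{-2}\sup F^2 .$$
In particular $(H_n)$ is bounded in $\mathbb D$. By Mazur's lemma, convex combinations of the $H_n$ converge to $\Pi F/\ell$ in $\mathbb D$. The displayed bound passes to convex combinations and to their limit. Letting $\ell$ decrease to $\sup|dF|$ gives (3).

*Step 2. Let $G$ be a component of $\psi$. Let $F\in\mathcal C$ and $b\in C^1_c(\Theta)$ satisfy $|dF|\le1$ and $|dF+b\,dG|\le1$ everywhere. Then*
$$[\,d\Pi F+(\Pi b)\,dG\,]^2\le1+\sup F^2.\tag{4}$$

The form $dF+b\,dG$ is not a differential in general, but it can be imitated by one near any level set of $G$. Choose $\zeta\in C^1(\mathbb R)$ with $0\le\zeta'\le1$, $\zeta'=1$ on $[-1,1]$ and $|\zeta|\le2$. For $n\ge1$ and $c\in\mathbb Q$, put
$$F_{n,c}=F+n^{-1}\,b\;\zeta\big(n(G-c)\big)\in\mathcal C .$$
Then $dF_{n,c}=dF+\zeta'\,b\,dG+n^{-1}\zeta\,db$. The sum of the first two terms lies on the segment joining $dF$ to $dF+b\,dG$. Hence
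$$\sup|dF_{n,c}|\le1+O(1/n),\qquad \sup|F_{n,c}-F|=O(1/n),$$
uniformly in $c$.

Since $G$ is a function of $\psi$, we have $\Pi F_{n,c}=\Pi F+n^{-1}(\Pi b)\,\zeta(n(G-c))$, and $\Pi b\in\mathbb D$ by Step 1. On the $\psi$-measurable set $\{|G-c|\le1/n\}$,
$$d\Pi F_{n,c}=d\Pi F+(\Pi b)\,dG+n^{-1}\zeta\,d\Pi b .$$
For each $n$ these sets cover $\Theta$ as $c$ ranges over $\mathbb Q$. Applying (3) to $F_{n,c}$ therefore gives, almost everywhere,
$$[\,d\Pi F+(\Pi b)\,dG\,]\le(1+\sup F^2)^{1/2}+O(1/n)+2n^{-1}[d\Pi b].$$
Let $n\to\infty$ to obtain (4).

*Step 3. The function $|dG|$ is $\psi$-measurable.*

The open set $\Omega=\{dG\ne0\}$ has full measure. Apply (4) with $F=0$ and with functions $b\in C_c^1(\Omega)$, $b\ge0$, increasing to $1/|dG|$. We get $\Pi(1/|dG|)\,[dG]\le1$. By Jensen's inequality $\Pi(1/|dG|)\ge1/\Pi|dG|$, so $[dG]\le\Pi|dG|$. Thus the conditional variance of $|dG|$ vanishes.

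*Step 4. For every $F\in\mathcal C$,*
$$\Pi\langle d\Pi F-dF,\,dG\rangle=0.\tag{5}$$

We may assume $|F|\le1$ and $|dF|\le1$. Let $0<\varepsilon\le1/2$, and define on $\Omega$
$$e=\frac{dG}{|dG|},\qquad\beta=\frac{\sqrt{1-\varepsilon^2}-\varepsilon\langle dF,e\rangle}{|dG|}.$$
The function $\beta$ is continuous and positive. Let $b\in C^1_c(\Omega)$ with $0\le b\le\beta$. The component of $\varepsilon\,dF+b\,dG$ along $e$ lies in $[-\varepsilon,\sqrt{1-\varepsilon^2}]$, and its orthogonal component has norm at most $\varepsilon$. So Step 2 applies to $\varepsilon F$ and $b$. Using $\Pi\langle\omega,e\rangle\le[\omega]$ and Step 3, we find
$$\varepsilon\,\Pi\langle d\Pi F,e\rangle+\Pi(b\,|dG|)\le\sqrt{1+\varepsilon^2}.$$
Letting $b$ increase to $\beta$ gives
$$\varepsilon\,\Pi\langle d\Pi F-dF,e\rangle\le\sqrt{1+\varepsilon^2}-\sqrt{1-\varepsilon^2}=O(\varepsilon^2).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$ along a sequence. Doing the same for $-F$ gives $\Pi\langle d\Pi F-dF,e\rangle=0$. Multiplying by the $\psi$-measurable function $|dG|$ proves (5).

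*Step 5. Conclusion.*

By Lemma 2.2.1, $d\Pi F=\sum c_i(\psi)\,d\psi_i$. Multiply (5) for $G=\psi_i$ by $c_i(\psi)$ and sum over $i$, working on the sets where the $c_i(\psi)$ are bounded. This gives $\Pi\langle d\Pi F-dF,d\Pi F\rangle=0$. Hence $\mathcal E[\Pi F]=\mathcal E[F,\Pi F]$, and so
$$\mathcal E[\Pi F]\le\mathcal E[F].$$
By density and closedness, $\Pi$ preserves $\mathbb D$ and this inequality holds on $\mathbb D$.

We finish with the usual invariance argument (see [15]). Let $H=\Pi H\in L^2(\rho)$ and $\lambda>0$. The function $\lambda(\lambda-A)^{-1}H$ is the unique minimizer of $\mathcal E[F]+\lambda\|F-H\|_{L^2}^2$. Applying $\Pi$ increases neither term, so the minimizer is in the range of $\Pi$. This range is thus preserved by the resolvent, hence by the semigroup. This proves c). $\Box$

**Remarks B:** **i)** Condition c) implies that $A[f\circ\psi]$, when defined, is a function of $\psi$. Property (I) is a statement about variances only. When it holds in all models, it forces the calculus on biases ([2], Remark C iii) to pass to the image as well.

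**ii)** The perturbation in Step 2 is a single step of convex integration in the sense of [6]. It is what allows an estimate in terms of $\sup|dF|$ to be turned into an estimate of the energy. $\Box$

## 4. The largest information of a mixture

### 4.1. Motion of the conditional priors

We now work at a single value $a\in\psi(\Theta)$. We suppose that $a$ has an open neighbourhood $U$ such that $\psi:\psi^{-1}(U)\to U$ is a proper $C^\infty$ submersion. We also suppose that $J$ and $q$ are $C^\infty$, and $q>0$, on $\psi^{-1}(U)$. The fibre $N=\psi^{-1}(a)$ is then a compact manifold, which is a finite set if $k=d$. We use the conditional priors given by the coarea formula.

Fix $\xi\in\mathbb R^k\setminus\{0\}$ and put
$$v=J^{-1}\psi'^t\gamma^{-1}\xi,\qquad h=\frac{\operatorname{div}(qv)}q-\int\frac{\operatorname{div}(qv)}q\,d\rho_a\quad\text{on }N.$$
The field $v$ is $J$-orthogonal to the fibres, $\psi'v=\xi$, and $|v|^2=\xi^t\gamma^{-1}\xi$. It describes the displacement of the fibre, while $h$ describes the redistribution of mass on it.

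**Lemma 4.1.1.** *For every model in $\mathcal M(J)$, the mixture is differentiable in quadratic mean at $a$, and*
$$\xi^tJ^\psi(a)\,\xi=\sup_T\Lambda(T),\qquad\Lambda(T)=\int_N\big(2\,dm(v)+2hm-m^2-\sigma^2\big)\,d\rho_a,\tag{6}$$
*where $T$ ranges over the bounded statistics.*

**Proof:** By Ehresmann's theorem there is a smooth trivialization $\theta=\Phi(a',z)$ of $\psi$, with $a'$ near $a$ and $z\in N$. In it, $\rho_{a'}$ has a smooth positive density $w(a',z)$ with respect to $\rho_a(dz)$. Since $N$ is compact and $\theta\mapsto g_\theta$ is $C^1$, the model of the pair $(z,x)$ with density $w(a',z)f(x,\Phi(a',z))$ is differentiable in quadratic mean. This property passes to the law of any statistic ([16], Theorem 7), hence to $(Q_{a'})$. As $\partial_\xi Q_aT$ is the scalar product of $T$ with the score in $L^2(Q_a)$,
$$\xi^tJ^\psi(a)\xi=\sup_T\,(2\,\partial_\xi Q_aT-Q_aT^2).$$

Let $r$ be the density of $\psi_*\rho$. For $F\in C^1(\Theta)$ and $\phi\in C_c^\infty(U)$, integration by parts gives
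$$\int(\partial_\xi\phi)(\psi)\,F\,d\rho=-\int\phi(\psi)\Big(dF(v)+F\,\frac{\operatorname{div}(qv)}q\Big)d\rho .$$
This identifies the derivative of $r(a')\int F\,d\rho_{a'}$, and the case $F=1$ identifies that of $r$. Taking the quotient,
$$\partial_\xi\int F\,d\rho_a=\int\big(dF(v)+hF\big)\,d\rho_a.\tag{7}$$
Apply (7) to $F=m$, and note that $Q_aT^2=\int(m^2+\sigma^2)\,d\rho_a$. $\Box$

The next lemma lets us change a differential along $N$ while almost preserving a bound on it.

**Lemma 4.1.2.** *For large $\lambda$ there are smooth functions $\chi_\lambda:\Theta\to[0,1]$, equal to $1$ near $N$, whose supports are compact and shrink to $N$, with the following property. If $D$ is $C^1$ near $N$ and vanishes on $N$, then $\chi_\lambda D\to0$ and $D\,d\chi_\lambda\to0$ uniformly as $\lambda\to\infty$.*

**Proof:** Take $\chi_\lambda=\chi(-\lambda^{-1}\log\|\psi-a\|)$, where $\chi$ is smooth and nondecreasing, vanishes on $]-\infty,1]$ and equals $1$ on $[2,\infty]$. Near $N$ we have $|d\chi_\lambda|\le C/(\lambda\|\psi-a\|)$ and $|D|\le C\|\psi-a\|$. $\Box$

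### 4.2. The sharp bound

Put
$$\mathcal J=\sup_{\mathcal M(J)}\xi^tJ^\psi(a)\,\xi,\qquad W=\int_N|v|^2d\rho_a=\xi^t\,\mathbb E_\rho[\gamma^{-1}\mid\psi=a]\,\xi .$$
Let $d_N$ be the differential along $N$. Let $\Delta_a$ be the weighted Laplacian on $N$ associated with the form $\int|d_Nm|^2d\rho_a$; it is $0$ when $k=d$. The functional
$$B(m)=\int_N\big(2hm-m^2-|d_Nm|^2\big)\,d\rho_a$$
is maximized by the smooth function $\varphi=(1-\Delta_a)^{-1}h$, and $B(\varphi)=\int h\varphi\,d\rho_a$.

**Theorem 4.2.1.**

*1) One always has*
$$W\le\mathcal J\le W+\int_Nh\varphi\,d\rho_a,$$
*and $\mathcal J=W$ if and only if $h=0$.*

*2) If $\varphi$ has a $C^1$ extension to $\Theta$ with $\sup_\Theta|d\varphi|<\min_N|v|$, then*
$$\mathcal J=W+\int_Nh\,(1-\Delta_a)^{-1}h\,d\rho_a.\tag{8}$$

*3) If $J$ is replaced by $nJ$, with $\rho$ and $\psi$ fixed, the condition in 2) holds for all sufficiently large $n$.*

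The lower bounds rest on the following construction.

**Proposition 4.2.2.** *If $m\in C^\infty(N)$ has a $C^1$ extension $M_0$ to $\Theta$ with $\sup|dM_0|<\min_N|v|$, then $\mathcal J\ge W+B(m)$.*

**Proof:** We build a statistic which almost attains (2) along $N$. It is the sum of a Gaussian variable and of a rare large jump.

Choose $L$ with $\sup|dM_0|<L<\min_N|v|$. At each point of $N$, let $t$ be the covector equal to $d_Nm$ on the tangent space and to $0$ on its orthogonal complement. Let $e=\langle v,\cdot\rangle/|v|$. Then $t\perp e$ and $|t|<L$. Define on $N$
$$\tau=\big(|v|^2+|t|^2-L^2\big)^{1/2}>0,\qquad\omega_1=t+\frac{L^2-|t|^2}{|v|}\,e,\qquad\omega_2=\frac{\tau^2}{|v|}\,e .$$
We have
$$\omega_1+\omega_2=t+|v|e,\qquad\langle\omega_1,\omega_1+\omega_2\rangle=L^2,\qquad\langle\omega_2,\omega_1+\omega_2\rangle=\tau^2 .$$
So the Gram matrix of $(\omega_1/L,\ \omega_2/\tau)$ has the eigenvector $(L,\tau)$, with eigenvalue $1$. Its entries are positive, so by the Perron–Frobenius theorem this is its largest eigenvalue. Therefore
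$$L^{-2}\omega_1^{\otimes2}+\tau^{-2}\omega_2^{\otimes2}\le J\quad\text{on }N.\tag{9}$$

Extend $\tau$ to a smooth positive function on $\Theta$, constant outside a compact set. In a tubular neighbourhood of $N$, choose smooth functions $M_1,R_1$ such that
$$M_1=m,\quad dM_1=\omega_1,\quad R_1=0,\quad dR_1=\omega_2\quad\text{on }N.$$
This is possible because the tangential parts of $\omega_1$ and $\omega_2$ are $d_Nm$ and $0$. Put
$$M=M_0+\chi_\lambda(M_1-M_0),\qquad R=\chi_\lambda R_1 .$$
By Lemma 4.1.2, uniformly as $\lambda\to\infty$, we have $R\to0$ and
$$(dM,dR)=(1-\chi_\lambda)(dM_0,0)+\chi_\lambda(dM_1,dR_1)+o(1).$$
The pair $(dM_0,0)$ satisfies inequality (9) on all of $\Theta$. By continuity, $(dM_1,dR_1)$ satisfies it up to a factor $1+o(1)$ on the support of $\chi_\lambda$. The left side of (9) is convex in the pair, so
$$L^{-2}dM^{\otimes2}+\tau^{-2}dR^{\otimes2}\le(1+o(1))\,J\quad\text{uniformly on }\Theta.\tag{10}$$

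Fix $\kappa\in\,]0,1[$. For small $\eta>0$, let $Y\sim\mathcal N(\kappa M,L^2)$ and let $Z$ be independent of $Y$, with
$$P_\theta(Z=\pm1/\eta)=\tfrac12(\eta^2\tau^2\pm\eta\kappa R),\qquad P_\theta(Z=0)=1-\eta^2\tau^2 .$$
For fixed $\eta$ and large $\lambda$ these probabilities are positive. Since $R\to0$ and $dR$ stays bounded, the Fisher matrix of $(Y,Z)$ is
$$\kappa^2\big(L^{-2}dM^{\otimes2}+\tau^{-2}dR^{\otimes2}\big)+\frac{4\eta^2}{1-\eta^2\tau^2}\,d\tau^{\otimes2}+o(1),$$
where the last two terms vanish outside a fixed compact set. Choose first $\eta$ small, then $\lambda$ large. By (10) this matrix is at most $\kappa J$ everywhere. Lemma 2.1.1 completes the model to an element of $\mathcal M(J)$.

On $N$, the statistic $T=Y+Z$ has mean $\kappa m$ and variance $L^2+\tau^2=|v|^2+|t|^2$. The derivative of its mean along $v$ is $\kappa(\omega_1+\omega_2)(v)=\kappa|v|^2$. It has Gaussian tails, so $\Lambda(T)$ is the limit of the values of $\Lambda$ at its truncations. By (6),
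$$\mathcal J\ge\int_N\big((2\kappa-1)|v|^2+2\kappa hm-\kappa^2m^2-|d_Nm|^2\big)\,d\rho_a .$$
Let $\kappa\to1$. $\Box$

**Proof of Theorem 4.2.1:** 1) Since $v$ is orthogonal to $N$, (2) gives $\sigma^2\ge|d_Nm|^2+dm(v)^2/|v|^2$. Hence
$$2\,dm(v)-\sigma^2\le|v|^2-|d_Nm|^2,$$
and $\Lambda(T)\le W+B(m)\le W+B(\varphi)$. This is the upper bound.

Proposition 4.2.2 with $m=0$ gives $\mathcal J\ge W$, so $\mathcal J=W$ if $h=0$. If $h\ne0$, extend it to a smooth function with compact support. The proposition applies to $m=\varepsilon h$ for small $\varepsilon>0$, and
$$B(\varepsilon h)=2\varepsilon\int h^2d\rho_a+O(\varepsilon^2)>0 .$$

2) Apply Proposition 4.2.2 to $m=\varphi$.

3) The field $v$ and the function $h$ do not change, while $\min_N|v|$ is multiplied by $\sqrt n$. The function $\varphi$ becomes $\varphi_n=(1-\Delta_a/n)^{-1}h$. For every $j\ge0$ we have $\|\Delta_a^j\varphi_n\|_{L^2}\le\|\Delta_a^jh\|_{L^2}$, so $(\varphi_n)$ is bounded in $C^1(N)$ by elliptic regularity. Extend $\varphi_n$ with a fixed tubular retraction and a fixed cut-off. In the metric $nJ$, the differentials of these extensions are $O(n^{-1/2})$. $\Box$

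We obtain a pointwise counterpart of Theorem 3.1.1, in which domains play no role.

**Corollary 4.2.3.** *Inequality (1) holds at $a$ for every model in $\mathcal M(J)$ if and only if $\gamma$ is constant on $N$ and $h=0$ for every $\xi$. It holds throughout $U$ for every such model if and only if the functions*
$$\Gamma[\psi_i,\psi_j]\qquad\text{and}\qquad\mathcal A\psi_i=\frac1{2q}\operatorname{div}(qJ^{-1}\nabla\psi_i)$$
*are constant on each fibre over $U$.*

**Proof:** Expanding the square gives
$$W-\xi^t\bar\gamma^{-1}\xi=\int_N\|\gamma^{-1/2}(\xi-\gamma\bar\gamma^{-1}\xi)\|^2d\rho_a .$$
This is nonnegative, and it vanishes for all $\xi$ exactly when $\gamma=\bar\gamma$ on $N$. The first assertion now follows from Theorem 4.2.1, 1).

If $\gamma$ is a function of $\psi$, write $\gamma^{-1}\xi=c(\psi)$. Then
$$q^{-1}\operatorname{div}(qv)=2\sum_ic_i(\psi)\,\mathcal A\psi_i+\sum_{i,j}\partial_jc_i(\psi)\,\gamma_{ij}.$$
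This is constant on the fibres for every $\xi$ exactly when each $\mathcal A\psi_i$ is. $\Box$

**Remarks C:** **i)** The right side of (8) is the minimum of $\int(|w|^2+r^2)\,d\rho_a$ over the pairs $(w,r)$ such that $\partial_\xi\rho_a=-\operatorname{div}(w\rho_a)+r\rho_a$. Indeed, by (7) the normal part of $w$ must be $v$, and the best choice is then $w=v+\nabla_N\varphi$, $r=\varphi$. Up to the normalization of its two terms, this minimum is the squared Hellinger–Kantorovich speed [9] of $a\mapsto\rho_a$. The transport takes place in the parameter space. In the Hellinger–Kantorovich Cramér–Rao bound of [8] it takes place in the sample space.

**ii)** When $k=d$, as in [2], let $\theta_i(a)$ be the antecedents of $a$ and $w_i(a)$ their conditional probabilities. Then $v(\theta_i)=\partial_\xi\theta_i$ and $h(\theta_i)=\partial_\xi\log w_i$. So (1) holds near $a$ in all models exactly when the maps $\theta_j\circ\theta_i^{-1}$ are isometries of the Fisher metric and the $w_i$ are constant. $\Box$

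### 4.3. Two antecedents

Formula (8) can fail without the condition in 2), because two nearby parameters cannot be told apart well enough to observe their weights. For two antecedents the loss can be computed.

Suppose that $k=d$ and $N=\{\theta_1,\theta_2\}$, with conditional probabilities $w_1,w_2$. Write $v_i=v(\theta_i)$ and $h_i=h(\theta_i)$. Let $\operatorname{dist}$ be the length distance of $J$ on $\Theta$, and put $\delta=\min(\pi,\operatorname{dist}(\theta_1,\theta_2))$.

**Theorem 4.3.1.** *One has*
$$\mathcal J=\sum_{i=1}^2w_i\big(|v_i|^2+h_i^2\big)-w_1w_2\Big(|h_1-h_2|\cos\frac\delta2-(|v_1|+|v_2|)\sin\frac\delta2\Big)_+^2 .$$
*In particular, (8) holds if and only if $|h_1-h_2|\cos\frac\delta2\le(|v_1|+|v_2|)\sin\frac\delta2$.*

**Proof:** We may assume $h_1\ge h_2$.

*Upper bound.* Let $T$ have mean $m_i$ and standard deviation $\sigma_i$ at $\theta_i$. By (2),
$$\Lambda(T)\le\sum w_i(|v_i|^2+h_i^2)-\sum w_i\big((m_i-h_i)^2+(\sigma_i-|v_i|)^2\big),\tag{11}$$
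with equality if $dm(v_i)=\sigma_i|v_i|$ for $i=1,2$.

Let $\alpha$ be the angle between the unit vectors $g_i=g_{\theta_i}$ of $L^2(\mu)$. They are nonnegative, and $\theta\mapsto g_\theta$ halves the length of curves. Hence $\alpha\le\delta/2$. We have
$$(m_1-m_2)\int g_1g_2\,d\mu=\int g_1\,(T-m_2)g_2\,d\mu-\int g_2\,(T-m_1)g_1\,d\mu .$$
The vector $(T-m_i)g_i$ is orthogonal to $g_i$ and has norm $\sigma_i$. So
$$|m_1-m_2|\cos\alpha\le(\sigma_1+\sigma_2)\sin\alpha,$$
which is Nishiyama's inequality ([13], Theorem 1). Consequently
$$\ell(m,\sigma):=(m_1-m_2)\cos\tfrac\delta2-(\sigma_1+\sigma_2)\sin\tfrac\delta2\le0 .$$
For the weighted Euclidean norm in (11), the linear form $\ell$ has squared norm $1/w_1+1/w_2=1/(w_1w_2)$. The squared distance from $(h,|v|)$ to the half-space $\{\ell\le0\}$ is therefore $w_1w_2\,\ell(h,|v|)_+^2$. This gives the upper bound.

*Lower bound.* The nearest point of the half-space satisfies $\sigma_i\ge|v_i|>0$ and $m_1\ge m_2$. It is thus a limit of points with $\sigma_i>0$, $m_1>m_2$ and $\ell<0$. It suffices to approach equality in (11) at such a point.

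The two points $(m_i,\sigma_i)$ lie on a half-circle centred on the horizontal axis:
$$m_i=c+r\sin y_i,\qquad\sigma_i=r\cos y_i,\qquad|y_i|<\pi/2 .$$
Since $\tan\frac{y_1-y_2}2=\frac{m_1-m_2}{\sigma_1+\sigma_2}$, we have $0<y_1-y_2<\delta$. The function
$$y_2+(y_1-y_2)\min\big(1,\operatorname{dist}(\theta_2,\cdot)/\delta\big)$$
takes the value $y_i$ at $\theta_i$ and has Lipschitz constant less than $1$. Mollify it with a partition of unity, and restore its two values by small bump functions. This gives a smooth $\tilde y$ with $\tilde y(\theta_i)=y_i$, $\sup|d\tilde y|<1$ and $\sup|\tilde y|<\pi/2$.

Fix $\kappa\in\,]0,1[$. Choose $D$ affine near each $\theta_i$, with $D(\theta_i)=0$ and $d\tilde y+dD=\kappa\langle v_i,\cdot\rangle/|v_i|$ at $\theta_i$. By Lemma 4.1.2 and the convexity of the norm, $y=\tilde y+\chi_\lambda D$ satisfies $\sup|dy|<1$ and $\sup|y|<\pi/2$ for large $\lambda$.

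Let $Y=\pm1$ have mean $\sin y(\theta)$. Its Fisher matrix is $dy^{\otimes2}$, so Lemma 2.1.1 applies. The statistic $T=c+rY$ has the required means and standard deviations, and $dm(v_i)=\kappa\sigma_i|v_i|$. Let $\kappa\to1$. $\Box$

**Remarks D:** **i)** Take $\Theta=\,]-1,1[$, $J=1$, $\psi(\theta)=\theta^2$, $\rho\propto e^{c\theta}d\theta$, $a=1/4$ and $\xi=1$. Then $\bar\gamma=1$, $|v_i|=1$, $|h_1-h_2|=2|c|$ and $\delta=1$, so
$$\mathcal J=1+\frac{c^2-\big(|c|\cos\frac12-\sin\frac12\big)_+^2}{\cosh^2(c/2)} .$$
This equals $1$ only for the uniform prior used in [2]. For $c=2$ it is about $1.996$.

**ii)** The extremal role of two-point laws is due to [13]. That paper also uses rare large values to change a variance at small Hellinger cost, as we did in Proposition 4.2.2. $\Box$

## 5. The Jeffreys prior

For the Jeffreys prior, proposed in [2], §6, the error structure depends on $J$ alone. With a scalar parameter, all admissible changes of variables can then be listed.

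Let $\Theta$ be an interval with $K=\int_\Theta\sqrt J\,d\theta<\infty$. Let $\rho=\sqrt J\,d\theta/K$, and let $s(\theta)=\int_{\inf\Theta}^\theta\sqrt J$ be the Fisher arc length.

**Proposition 5.0.1.** *Every model in $\mathcal M(J)$ has property (I) if and only if, for some integer $j\ge1$, the functions $\psi$ and $\cos(j\pi s/K)$ generate the same $\sigma$-field up to null sets.*

**Proof:** In the variable $s$ we have $\mathbb D=H^1(]0,K[)$, and $2A$ is the Neumann Laplacian. Its eigenvalues are simple, with eigenfunctions $e_l=\cos(l\pi s/K)$. So condition c) of Theorem 3.1.1 holds exactly when the range of $\Pi$ is spanned by some of the $e_l$.

Assume this. The bounded functions in the range form an algebra, and $2e_le_{l'}=e_{l+l'}+e_{l-l'}$. Hence $\{l\in\mathbb Z:\Pi e_l=e_l\}$ is a subgroup $j\mathbb Z$. We have $j\ne0$ because $\psi$ is not constant.

Finally, for any $j\ge1$, the closed span of $(e_{jl})_{l\ge0}$ is the closure of the polynomials in $e_j$. This is the space of square integrable functions of $e_j$, which gives both implications. $\Box$

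**Remarks E:** **i)** The case $j=1$ is the injective one, and the example of [2] is the case $j=2$. For the information $1/(\theta(1-\theta))$ of coin tossing, $K=\pi$ and $\cos(js)$ is the Chebyshev polynomial of degree $j$ in $1-2\theta$. The analogous classification of the Markov functions of Brownian motion on the line is due to Walsh [19].

**ii)** In any dimension, for the Jeffreys prior, $2\mathcal A$ is the Laplace–Beltrami operator of the Fisher metric. For $k=1$, the condition of Corollary 4.2.3 is then the classical definition of an isoparametric function. $\Box$

## 6. Conclusion

The inequality observed by Bouleau and Chorro follows from the error structure exactly when the change of parameter is a Markov function of its diffusion. Otherwise it is already violated by a Gaussian model with the same Fisher matrix. In the smooth case the excess has two sources: the variation of $\Gamma[\psi]$ along the fibre, and the redistribution of the prior on it.

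We have determined the supremum of $J^\psi$ when there is no redistribution, when the information is large enough, and when there are two antecedents. In the remaining cases Theorem 4.2.1 gives only a two-sided estimate. An exact formula there would have to describe the means and variances that one statistic can have at three or more nearby parameters.
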